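# The arithmetic complexity of stochastic-action selection under an action budget is Θ(n log k)

Claude

*Autonomous unpublished manuscript*

**Abstract** An agent has $n$ actions, each with a reward and an independent probability of success. It may attempt $k$ of them and receives the reward of the first success. Blatz, Fishkind and Priebe find optimal selections for all budgets in $O(n^2)$ operations, and the best bounds we know of for the budgets up to $k$ are $O(nk)$ and $O(n\log n+k^2\log^2 n)$. For $k\ge2$, we give a deterministic algorithm that finds optimal selections and their values for all budgets up to $k$ in $O(n\log k)$ arithmetic operations and comparisons. We also prove that this is best possible for algebraic computation trees on unsorted input: for every $2\le k<n$, solving the single budget $k$ requires $\Omega(n\log k)$ operations, even with zero-error randomization. When each action may be repeated up to a prescribed number of times, the same worst-case bounds hold for all $n,k\ge2$, with the output given in run-length form.

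**Keywords** Simultaneous search · Nested solutions · Log-convexity · Algebraic computation tree

## 1 The problem

Let $\mathcal A$ be a set of $n$ *actions*. Each $\alpha\in\mathcal A$ has a *probability* $p_\alpha\in(0,1)$, a *reward* $r_\alpha>0$, and a positive integer *multiplicity* $c_\alpha$. Write $q_\alpha:=1-p_\alpha$. Let $\mathcal T$ consist of $c_\alpha$ copies of each $\alpha$. These copies are called *trials*, and they inherit the probability and reward of their action. If the members of $A\subseteq\mathcal T$ are $\alpha_1,\dots,\alpha_j$ in order of nonincreasing reward, put

$$f(A):=\sum_{i=1}^{j}q_{\alpha_1}\cdots q_{\alpha_{i-1}}\,p_{\alpha_i}r_{\alpha_i}.$$

For an integer *budget* $0\le k\le|\mathcal T|$, we consider

$$P(k):\qquad\text{maximize } f(A)\quad\text{such that } A\subseteq\mathcal T,\ |A|=k.$$

The *basic problem* is the case in which all multiplicities are 1. With distinct rewards, it is the problem of Blatz et al. (2010).

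To interpret $P(k)$, suppose that trials succeed independently, and that an agent performs the trials of $A$ one at a time and collects the reward of the first success. By going in order of nonincreasing reward, the agent collects the largest reward of any trial in $A$ that would succeed, and no other order does better. The expectation of this reward is $f(A)$. A multiplicity greater than 1 allows the agent to retry an action that has failed.

An *entry order* of length $k$ is a sequence of $k$ distinct trials whose first $j$ terms solve $P(j)$ for every $j\le k$. Theorem 11 of Blatz et al. (2010) produces an entry order of length $n$ for the basic problem in $O(n^2)$ operations.

We prove two main theorems. Theorem 8 produces an entry order of length $k\ge2$ in $O(n\log k)$ operations, whatever the multiplicities are. In particular, it replaces $O(n^2)$ by $O(n\log n)$. The order is given as at most $2n-1$ *runs*, a run being a block of consecutive trials of one action, so $k$ may be far larger than $n$. Theorem 12 gives a matching lower bound for algebraic computation trees on unsorted input. It applies to the basic problem for every $2\le k<n$, and to suitable multiplicities for every $k\ge n\ge2$. Throughout, an operation is an exact arithmetic operation, a comparison, or a step of bookkeeping, and logarithms are to base 2 unless marked otherwise.

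Section 1.1 reviews the known bounds, and Sect. 1.2 describes the methods and their origins. All proofs are in Sect. 2.

### 1.1 The problem has been studied in scheduling, economics and advertising

Stadje (1995) showed that greedy selection is optimal for an equivalent problem about jobs on a machine that may fail. Chade and Smith (2006) proved the same for a class of simultaneous search problems that contains the basic problem. The nestedness of optimal solutions was also proved by Aggarwal et al. (2008) for advertisement slots, by Blatz et al. (2010), and by Kapur and Hong (2022) for college applications. The bounds for the basic problem compare as follows.

| | Budgets up to $k$ | All budgets |
|---|---|---|
| Blatz et al. (2010); Kapur and Hong (2022) | $O(nk)$ | $O(n^2)$ |
| Aggarwal et al. (2008, Sect. 4.2) | $O(n\log n+k^2\log^2n)$ | $O(n^2\log^2 n)$ |
| Theorems 8 and 12 | $\Theta(n\log k)$ for $2\le k<n$ | $\Theta(n\log n)$ |

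Neither earlier bound is subquadratic when $k$ is proportional to $n$. Agnetis et al. (2025) likewise report $O(n^2)$ for the version in which the budget is replaced by a common cost per action. Our upper bound is of smaller order than both earlier bounds when $k$ grows faster than $\sqrt{n/\log n}$, and also when $k\to\infty$ with $k=n^{o(1)}$. It is never of larger order. We know of no earlier superlinear lower bound, and of no earlier bound logarithmic in $k$ for repeated actions.

### 1.2 The methods draw on dynamic programming and computational geometry

The greedy algorithm builds an entry order from front to back. We build it by inserting the actions in order of increasing reward. A log-convexity property of the optimal values shows that each insertion preserves the relative order of the earlier trials, and that its position can be found by binary search.

The underlying recurrence is the dynamic program of Aggarwal et al. (2008). Keeping a row of a dynamic program in a balanced tree, with insertions and delayed suffix updates, is a folklore technique from programming contests; a well-known solution of Codeforces problem 573E is an example. For small $k$ we combine the convex hull queries of Aggarwal et al. (2008) with the grouping idea of Chan (1996).

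The lower bound uses the theorem of Ben-Or (1983) on connected components and the averaging argument of Yao (1977). Our contribution there is a family of instances in which the region where one fixed selection is optimal has very many components.

## 2 The results

We first establish the structure of entry orders, then the algorithm, and finally the lower bound. We abbreviate $A\cup\{\alpha\}$ to $A+\alpha$. For $A\subseteq\mathcal T$ and $x,y\ge0$, define

$$Q_A(y):=\prod_{\beta\in A:\ r_\beta>y}q_\beta,\qquad h_A(x):=\int_0^xQ_A(y)\,dy.$$

The function $Q_A$ is positive and nondecreasing. For an action or trial $\alpha$, let $T_\alpha$ be the strictly increasing affine map $T_\alpha(v):=q_\alpha v+p_\alpha r_\alpha$.

**Proposition 1** *For $A\subseteq\mathcal T$ and a trial $\alpha\notin A$,*

$$f(A+\alpha)-f(A)=p_\alpha h_A(r_\alpha)>0.\tag{1}$$

*If $R>0$ is at least every reward in $A$, then $h_A(R)=R-f(A)$. If $r_\alpha$ is at least every reward in $A$, then $f(A+\alpha)=T_\alpha(f(A))$.*

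*Proof* The reward collected from $A$ exceeds $y$ with probability $1-Q_A(y)$, so $f(A)=\int_0^\infty(1-Q_A(y))\,dy$. Adding $\alpha$ multiplies $Q_A(y)$ by $q_\alpha$ for $y<r_\alpha$ and leaves it unchanged otherwise. This gives (1). The second assertion holds because $Q_A(y)=1$ for $y\ge R$, and the third follows from the first two. □

As in Blatz et al. (2010), we call the quantity in (1) the *utility of $\alpha$ given $A$*. The next statement is an instance of Chebyshev's integral inequality.

**Proposition 2** *For $R>0$ and distinct trials $\beta,\gamma\notin A$,*

$$h_A(R)\,h_{A+\beta+\gamma}(R)\ \ge\ h_{A+\beta}(R)\,h_{A+\gamma}(R).$$

*Proof* Twice the left side minus twice the right side equals

$$\int_0^R\!\!\int_0^RQ_A(y)Q_A(y')\big(Q_{\{\beta\}}(y)-Q_{\{\beta\}}(y')\big)\big(Q_{\{\gamma\}}(y)-Q_{\{\gamma\}}(y')\big)\,dy\,dy'.$$

The integrand is nonnegative, since $Q_{\{\beta\}}$ and $Q_{\{\gamma\}}$ are both nondecreasing. □

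Let $B$ be a set of $b$ trials. For $0\le j\le b$, let $F_B(j)$ be the maximum of $f$ over the $j$-subsets of $B$, and call the subsets attaining it *optimal in $B$*. Say that $\alpha$ *tops* $B$ if $r_\alpha$ is at least every reward in $B$. Such an $\alpha$ *wins at* $j\in\{1,\dots,b+1\}$ if

$$j=b+1\qquad\text{or}\qquad T_\alpha(F_B(j-1))\ge F_B(j).$$

If a trial $\alpha\notin B$ tops $B$, then separating the subsets that contain $\alpha$ from those that do not gives, by Proposition 1,

$$F_{B+\alpha}(j)=\begin{cases}T_\alpha(F_B(j-1))&\text{if $\alpha$ wins at $j$,}\\ F_B(j)&\text{otherwise.}\end{cases}\tag{2}$$

Part (a) below is the known nesting property (Aggarwal et al. 2008, Theorem 3; Blatz et al. 2010, Proposition 10). We prove it along with (b) and (c), allowing equal rewards.

**Proposition 3** *Let $B$ be a set of $b$ trials.*

(a) *For $j<b$, every optimal $j$-subset of $B$ is contained in an optimal $(j+1)$-subset.*

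(b) *If $R>0$ is at least every reward in $B$, then the numbers $G(j):=R-F_B(j)$ are positive, and $G(j-1)G(j+1)\ge G(j)^2$ for $1\le j<b$.*

(c) *If $\alpha$ tops $B$ and wins at $j\le b$, then $\alpha$ wins at $j+1$.*

*Proof* We first show that, for a given $B$, (a) implies (b) and (b) implies (c).

By Proposition 1, $G(j)$ is the minimum of $h_A(R)$ over the $j$-subsets $A$ of $B$, and so it is positive. By (a), there are optimal sets $A$ and $A+\beta+\gamma$ of sizes $j-1$ and $j+1$. Proposition 2 then gives

$$G(j-1)G(j+1)\ge h_{A+\beta}(R)\,h_{A+\gamma}(R)\ge G(j)^2,$$

which is (b). Now take $R=r_\alpha$. For $j\le b$, winning at $j$ means that $G(j)/G(j-1)\ge q_\alpha$. These ratios are nondecreasing by (b), and $\alpha$ always wins at $b+1$. This gives (c).

It remains to prove (a), which is vacuous for the empty set. By induction, assume (a), and hence (c), for $B$, and let the trial $\alpha\notin B$ top $B$. Let $A$ be optimal in $B+\alpha$, with $|A|=j\le b$.

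Suppose that $\alpha\in A$. Since $T_\alpha$ is strictly increasing, $A\setminus\{\alpha\}$ is optimal in $B$. Also $T_\alpha(F_B(j-1))=f(A)\ge F_B(j)$, so $\alpha$ wins at $j$, and therefore at $j+1$. Extend $A\setminus\{\alpha\}$ to an optimal $j$-subset $A'$ of $B$. By (2), the set $A'+\alpha\supset A$ is optimal in $B+\alpha$.

Suppose that $\alpha\notin A$, so that $A$ is optimal in $B$. If $\alpha$ wins at $j+1$, then $A+\alpha$ is optimal by (2). Otherwise $j<b$, and (2) shows that an optimal extension of $A$ in $B$ is also optimal in $B+\alpha$. □

An *entry order for $B$* is an ordering of all of $B$ whose prefixes are optimal in $B$. We write $T_\alpha^i$ for the $i$th iterate of $T_\alpha$, so that $T_\alpha^i(v)=r_\alpha-(r_\alpha-v)q_\alpha^i$.

**Proposition 4** *Let $(\beta_1,\dots,\beta_b)$ be an entry order for $B$. Let $C$ be a set, disjoint from $B$, of $c\ge1$ trials of one action $\alpha$ that tops $B$. Let $t$ be the first position at which $\alpha$ wins. Then inserting all of $C$ immediately after the first $t-1$ terms gives an entry order for $B\cup C$, and*

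$$F_{B\cup C}(j)=\begin{cases}F_B(j)&\text{if }0\le j\le t-1,\\ T_\alpha^{\,j-t+1}(F_B(t-1))&\text{if }t-1\le j\le t-1+c,\\ T_\alpha^{\,c}(F_B(j-c))&\text{if }t-1+c\le j\le b+c.\end{cases}\tag{3}$$

*Proof* Let $c=1$. By Proposition 3(c), $\alpha$ wins exactly at the positions $j\ge t$. A prefix of the new sequence of length $j<t$ has value $F_B(j)$. A prefix of length $j\ge t$ consists of $\alpha$ and $\beta_1,\dots,\beta_{j-1}$, and has value $T_\alpha(F_B(j-1))$. Both are optimal by (2).

Relative to the enlarged set, the first position at which $\alpha$ wins is again $t$. Indeed, the optimal values at positions below $t$ have not changed, and at $t$ the winning inequality holds with equality. We may therefore insert each further trial of $C$ at position $t$. Each insertion replaces $F(j)$ by $T_\alpha(F(j-1))$ for $j\ge t$, and (3) follows by induction on $c$. □

*Example 5* In Example 4 of Blatz et al. (2010), the actions $\gamma,\beta,\alpha$ have rewards $1,2,3$ and probabilities $.9,.5,.25$. Proposition 4 treats them as follows.

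| Inserted | Tests | $t$ | Entry order | Optimal values |
|---|---|---|---|---|
| $\gamma$ | | 1 | $\gamma$ | $.9$ |
| $\beta$ | $T_\beta(0)=1\ge.9$ | 1 | $\beta,\gamma$ | $1,\ 1.45$ |
| $\alpha$ | $T_\alpha(0)=.75<1$, $\ T_\alpha(1)=1.5\ge1.45$ | 2 | $\beta,\alpha,\gamma$ | $1,\ 1.5,\ 1.8375$ |

An insertion may change many optimal values, but all the values after the inserted block undergo the same affine map. The following algorithm exploits this. In it, $F$ denotes the optimal value function of the trials inserted so far.

> **algorithm** INSERT$(\mathcal A,r,p,c,k)$
> &emsp;replace each $c_\alpha$ by $\min\{c_\alpha,k\}$
> &emsp;start with an empty list of runs
> &emsp;**foreach** $\alpha\in\mathcal A$, in order of nondecreasing reward, **do**
> &emsp;&emsp;find the first position $t$ at which $\alpha$ wins, and set $v:=F(t-1)$
> &emsp;&emsp;**if** positions $t-1$ and $t$ lie in one run **then** cut that run between them
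> &emsp;&emsp;apply $T_\alpha^{c_\alpha}$ to the values of all runs that start at position $t$ or later
> &emsp;&emsp;after position $t-1$, insert a run of $c_\alpha$ trials of $\alpha$, with values $T_\alpha^i(v)$, $1\le i\le c_\alpha$
> &emsp;**endfor**
> **return** the list, cut off after position $k$

**Proposition 6** *For $2\le k\le|\mathcal T|$, INSERT can be implemented in $O(n\log n+n\log k)$ operations. It returns an entry order of length $k$ as at most $2n-1$ runs. In the basic problem it also returns all $k$ optimal values. In general, any one of these values can be obtained in $O(\log k)$ further operations.*

*Proof* Capping the multiplicities at $k$ does not affect the optimal values for budgets up to $k$, so correctness follows from Proposition 4. The first iteration creates one run, and each later iteration adds at most two.

*Records.* Suppose that a run of the action $\beta$ occupies positions $a+1,\dots,a+\ell$. Its record holds $\beta$, $\ell$, the power $q_\beta^{\ell-1}$, and numbers $u,w$ such that

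$$F(a+i)=u-wq_\beta^{\,i}\qquad(0\le i\le\ell).\tag{4}$$

The offset $a$ is not stored. The records are maintained as follows.

- Cutting a run after $i$ trials gives runs of lengths $i$ and $\ell-i$, with pairs $(u,w)$ and $(u,wq_\beta^i)$.
- Applying a map $v\mapsto\sigma v+\tau$ to a run replaces $(u,w)$ by $(\sigma u+\tau,\sigma w)$.
- The new run of $\alpha$ receives the pair $(r_\alpha,r_\alpha-v)$.

By (3), these rules preserve (4). They require a bounded number of powers per iteration, all with exponent at most $k$. Repeated squaring supplies these in $O(\log k)$ operations.

*The tree.* Keep the records, in list order, at the nodes of an AVL tree. Each node also holds a pending affine map that is owed to all of its proper descendants. Before descending through a node or rotating it, apply its pending map to the records of its children, compose it after their pending maps, and reset it to the identity. This takes $O(1)$ operations, and it ensures that each record is current when it is reached from the root.

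Inserting a record next to a given one thus takes $O(\log n)$ operations. A suffix of the list consists of $O(\log n)$ nodes on one path from the root, together with $O(\log n)$ whole subtrees hanging from that path. Hence an affine map can also be applied to a suffix in $O(\log n)$ operations.

*Finding $t$.* For $0\le i<\ell$, the action $\alpha$ wins at position $a+i+1$ exactly when

$$T_\alpha(u-wq_\beta^{\,i})\ \ge\ u-wq_\beta^{\,i+1}.\tag{5}$$

For $i=\ell-1$, the stored power lets us test (5) in $O(1)$ operations. By Proposition 3(c), one descent of the tree therefore finds the first run at whose last position $\alpha$ wins. If there is no such run, then $t$ is just past the end of the list, and $v$ is read from the last record (or is 0 if the list is empty).

Otherwise we need the least $i$ that satisfies (5) in this run. If $i=0$ fails, compute the powers $q_\beta^{2^s}$ with $2^s\le\ell$, and determine the binary digits of the largest failing $i$, starting from the most significant. Proposition 3(c) justifies this search, and each digit costs $O(1)$ operations. Thus $t$ and $v$ are found in $O(\log n+\log k)$ operations.

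Sorting and the $n$ iterations together take $O(n\log n+n\log k)$ operations. A final traversal discharges all pending maps and lists the runs, with their offsets, up to position $k$. In the basic problem all runs have length 1, so (4) gives every optimal value. In general, a binary search among at most $k$ runs and one power give any desired value. □

The term $n\log n$ is too large when $k$ is very small. In that case we avoid sorting all of $\mathcal A$.

**Proposition 7** *If $k\ge2$ and $n\ge k^3$, then an entry order of length $k$ and its $k$ optimal values can be computed in $O(n\log k)$ operations.*

*Proof* By Proposition 3(a), it suffices to start from $A=\emptyset$ and add a trial of greatest utility $k$ times. The optimal values are the partial sums of these utilities.

Let $\prec$ order the actions by reward, with ties broken by index. Divide $\mathcal A$ arbitrarily into at most $2n/k^3$ groups of size at most $k^3$. Sort each group by $\prec$ and place it at the leaves of a balanced binary tree. At each node, store in an array the upper convex hull of the points $(p_\gamma,p_\gamma r_\gamma)$ of the actions $\gamma$ below that node. Merging from the leaves upward sorts these points by first coordinate at every node, and the hull of a sorted list takes linear time (Andrew 1979). Among points with the same first coordinate, only a highest one is needed. This preparation takes $O(n\log k)$ operations in all.

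Consider a step with current set $A$, where $|A|<k$. The actions that have no trial in $A$ fall into at most $k$ *gaps* of the order $\prec$, delimited by the actions that do. The function $h_A$ is continuous and piecewise affine, with positive slopes and with breakpoints only at rewards in $A$. Hence each gap has coefficients $\lambda>0$ and $\mu$ such that $h_A(r_\gamma)=\lambda r_\gamma+\mu$ for all $\gamma$ in the gap. If $A$ is kept sorted, all these coefficients are obtained in $O(k)$ operations, by suffix products for the slopes and prefix sums for the values of $h_A$.

By (1), the utility of $\gamma$ in such a gap is $\lambda p_\gamma r_\gamma+\mu p_\gamma$. The members of one group that lie in one gap form an interval of leaves, which splits into $O(\log k)$ subtrees that can be found in $O(\log k)$ operations. Since $\lambda>0$, the greatest utility in a subtree is attained at a vertex of its upper hull, and binary search finds it in $O(\log k)$ operations. Do this for all gaps and groups. Also evaluate directly each of the fewer than $k$ actions that have a trial in $A$ and a trial to spare.

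One step costs $O(k+k(n/k^3)\log^2k)$ operations. All $k$ steps therefore cost $O(k^2+n\log^2k/k)=O(n)$. □

**Theorem 8** *For arbitrary multiplicities and $2\le k\le|\mathcal T|$, an entry order of length $k$, written as at most $\min\{k,2n-1\}$ runs, can be computed deterministically in $O(n\log k)$ operations. In the basic problem, the optimal values of $P(1),\dots,P(k)$ are obtained within the same bound. In general, any one of them takes $O(\log k)$ further operations.*

*Proof* If $n\ge k^3$, use Proposition 7. Otherwise $\log n<3\log k$, and we use Proposition 6. □

We record some consequences and one limitation.

1. If selecting $j$ actions in the basic problem costs an arbitrary given amount $g(j)$, then the best net value is $\max_j(F_{\mathcal T}(j)-g(j))$. The portfolio problem of Chade and Smith (2006) with independent successes and such costs is thus solved in $O(n\log n)$ operations.
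2. In the model of Aggarwal et al. (2008), an advertisement with impression value $e>0$ and continuation probability $q\in(0,1)$ is an action with $p=1-q$ and $r=e/(1-q)$. An optimal assignment to $k\ge2$ slots is therefore found in $O(n\log k)$ operations, including the final sorting by reward.
3. An unreliable job with success probability $\pi\in(0,1)$ and payment $R>0$ is an action with $p=1-\pi$ and $r=\pi R/(1-\pi)$ (Agnetis et al. 2025). For such jobs, the $O(n^2)$ bound for identical costs becomes $O(n\log n)$.
4. Like the bounds in Sect. 1.1, Theorem 8 counts arithmetic operations and not bit operations. The length of an exact power $q^k$ grows linearly in $k$.

We turn to the lower bound. Fix $n$, $k$ and the multiplicities. An *algebraic computation tree* is a finite tree whose inputs are the numbers $p_\alpha,r_\alpha$. Each internal node either applies one of $+,-,\times,\div$ to two inputs, real constants or earlier results, or branches three ways on the sign of such a quantity. Each leaf names a selection, by giving the number of trials of each action. The *cost* on an instance is the number of internal nodes visited.

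We call a tree *correct* if it solves $P(k)$ on all instances with distinct rewards, in whatever order these are listed. The algorithm of Theorem 8 unfolds into a correct tree of depth $O(n\log k)$. A *zero-error randomized algorithm* is a discrete probability distribution on correct trees. We use the following result.

**Ben-Or's theorem** (Ben-Or 1983) *There is an absolute constant $C_0$ such that, if membership in $W\subseteq\mathbb R^N$ is decided by an algebraic computation tree of depth $d$, then $W$ has at most $2^{C_0(d+N)}$ connected components.*

**Proposition 9** *If $n\ge2$ and $1\le k<|\mathcal T|$, then a correct tree has cost at least $n/2$ on every instance with distinct rewards.*

*Proof* A node reads at most two inputs, so it suffices to show that every reward is read. If $r_\alpha$ is not read, then the output is unchanged when $r_\alpha$ alone is varied.

If $A$ contains $i$ trials of $\alpha$, then $f(A)/r_\alpha\to1-q_\alpha^i$ as $r_\alpha\to\infty$. So for large $r_\alpha$, every solution uses $\min\{c_\alpha,k\}$ trials of $\alpha$. As $r_\alpha\to0$, the value $f(A)$ tends to the value of the other trials in $A$. Since $f$ is strictly increasing by (1), for small $r_\alpha$ every solution uses as few trials of $\alpha$ as possible, namely $\max\{0,k-|\mathcal T|+c_\alpha\}$. This number is less than $\min\{c_\alpha,k\}$, because $|\mathcal T|>k$ and $|\mathcal T|>c_\alpha$. No single output is correct in both cases. □

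**Proposition 10** *Suppose that $\mathcal A$ consists of $m\ge3$ anchor actions and $N\ge1$ free actions, all of multiplicity 1, together with reference actions of total multiplicity $L\ge1$. Suppose that $k=m+N$ or $k=m+L$. Then there is a distribution on instances with distinct rewards under which every correct tree has average cost at least*

$$\kappa_1N\log(m-1)-\kappa_2n,$$

*where $\kappa_1,\kappa_2>0$ are absolute constants.*

*Proof* *The instances.* Give the $i$th anchor reward $i$ and probability $1/(i+1)$, and let $H$ be the set of anchors. For $i=0,\dots,m$ and $i\le y<i+1$, we have $Q_H(y)=(i+1)/(m+1)$. Integrating, and writing $\theta$ for the fractional part of $x\in[0,m+1]$, we obtain

$$2(m+1)\,h_H(x)=x(x+1)+\theta(1-\theta).\tag{6}$$

Let $\varepsilon\in(0,1)$ be a small number, to be chosen below. Give the reference actions fixed, distinct rewards in $(1/2,1)$, and give the one with reward $r$ the probability $\varepsilon/(2r)$. For $\mathbf x\in U:=(1,m+1)^N$, give the $j$th free action

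$$\text{reward } x_j\qquad\text{and probability }\ \frac{\varepsilon}{x_j(x_j+1)+1/8}.$$

The rewards are distinct for almost every $\mathbf x$. Call the trials outside $H$ *light*. Each has probability less than $\varepsilon$.

Put $\delta:=\varepsilon/(2(m+1))$, and define the *score* of a light trial to be its utility given $H$, divided by $\delta$. By (1) and (6), a reference trial has score 1, and a free trial with reward $x$ has score

$$\psi(x)=1+\frac{\theta(1-\theta)-1/8}{x(x+1)+1/8}<2.$$

Let $I^-$ and $I^+$ be the sets of points of $(1,m+1)$ at distance less than $1/16$ from $\mathbb Z$ and from $\mathbb Z+\frac12$, respectively. We have $\theta(1-\theta)<1/16$ on $I^-$ and $\theta(1-\theta)>3/16$ on $I^+$. So, with $\eta:=1/(16(m+2)^2)$,

$$\psi<1-\eta\ \text{ on } I^-,\qquad\psi>1+\eta\ \text{ on } I^+.\tag{7}$$

*Their solutions.* By (1), adding a light trial to any set raises $f$ by less than $\varepsilon(m+1)$. A $k$-set that omits an anchor therefore has value at most $\max_{H'\subsetneq H}f(H')+k\varepsilon(m+1)$. Choose $\varepsilon$, depending only on $m$ and $k$, so that this is less than $f(H)$ and so that $2k^2\varepsilon<\eta$. Then every solution of $P(k)$ contains $H$.

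For any set $S$ of at most $k$ light trials, $(1-k\varepsilon)Q_H\le Q_{H\cup S}\le Q_H$. Let $\operatorname{sc}(S)\le2k$ be the total score of $S$. Adding the trials of $S$ one at a time and using (1) gives

$$\operatorname{sc}(S)-\eta\ <\ (1-k\varepsilon)\operatorname{sc}(S)\ \le\ \frac{f(H\cup S)-f(H)}{\delta}\ \le\ \operatorname{sc}(S).\tag{8}$$

If $k=m+N$, let $A^*$ consist of the anchors and the free trials, and call the points of $I^+$ *good* and those of $I^-$ *bad*. Otherwise let $A^*$ consist of the anchors and the reference trials, and call the points of $I^-$ good and those of $I^+$ bad. In both cases $|A^*|=k$, and every other $k$-set containing $H$ arises from $A^*$ by exchanges between free trials and reference trials. From (7) and (8) we conclude the following.

(i) If all coordinates of $\mathbf x$ are good, then every such exchange lowers the score by more than $\eta$. Hence $A^*$ is the unique solution.

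(ii) If some coordinate of $\mathbf x$ is bad, then one exchange raises the score by more than $\eta$. Hence $A^*$ is not a solution.

The good set contains $m-1$ open intervals of length $1/8$, any two of which have a bad point between them. Their products are $M:=(m-1)^N$ cubes of equal volume. We draw $\mathbf x$ uniformly from the union of these cubes.

*Counting components.* Fix a correct tree and an integer $d\ge0$. Build a new tree with input $\mathbf x\in\mathbb R^N$ as follows. It rejects unless $\mathbf x\in U$. It then computes the instance and simulates the given tree for at most $d$ steps. Along any path of the simulation, the computed quantities are rational functions of $\mathbf x$. The new tree rejects if a divisor is zero, or if a tested quantity is zero without being identically zero as a rational function. Otherwise it accepts exactly when the simulation reaches a leaf naming $A^*$. Its depth is $O(d+n)$. Let $W$ be the set that it accepts.

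The set $W$ is open, because every test on an accepting path either holds strictly or holds identically. The set $Z$ of points of $U$ with a bad coordinate is also open. If $W\cap Z$ were nonempty, it would therefore contain a point with distinct rewards, and by (ii) the given tree would err there. Hence $W\cap Z=\emptyset$.

A connected subset of $U$ that meets two of the cubes also meets $Z$, as we see by projecting onto a coordinate in which the two cubes differ. So each component of $W$ meets at most one cube. By Ben-Or's theorem, $W$ meets at most $2^{C(d+n)}$ cubes, for an absolute constant $C$.

The additional rejections affect only a set of measure zero. By (i), almost every point of the cubes on which the given tree has cost at most $d$ thus lies in $W$. It follows that

$$\Pr(\text{cost}\le d)\le2^{C(d+n)}/M.$$

The right side is at most $1/2$ whenever $d\le(\log M-1)/C-n$. So the average cost is at least $\frac12\big((\log M-1)/C-n\big)$, which has the required form. □

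For budgets much larger than $n$, it is enough to count the possible outputs.

**Proposition 11** *Let $k\ge n\ge2$ and let all multiplicities equal $k$. For any positive integers $a_1,\dots,a_n$ with sum $k$, there is an instance with distinct rewards in which every solution of $P(k)$ uses exactly $a_i$ trials of the $i$th action, for each $i$.*

*Proof* We may regard the supply of each action as unlimited, since this does not change $P(k)$. Set $r_i:=i$. We choose $q_1,q_2,\dots$ in turn so that, for every $j\ge0$, the vector $(a_1,\dots,a_{i-1},j)$ is the unique optimal selection of its size from the first $i$ actions. For $i=1$, any $q_1\in(0,1)$ will do.

Suppose that this has been arranged for some $i<n$. Let $F$ be the optimal value function of the first $i$ actions, and put

$$G(l):=r_{i+1}-F(l),\qquad\rho_l:=G(l)/G(l-1),\qquad s:=a_1+\dots+a_i.$$

By (1) and Proposition 3(b), applied to sufficiently large finite supplies, the ratios $\rho_l$ lie in $(0,1)$ and are nondecreasing. By the induction hypothesis and Proposition 1,

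$$G(s-a_i+j)=1+wq_i^{\,j}\qquad(j\ge0),$$

where $w=r_i-F(s-a_i)>0$. Therefore

$$G(s-1)G(s+1)-G(s)^2=wq_i^{\,a_i-1}(1-q_i)^2>0,$$

and so $\rho_s<\rho_{s+1}$. Choose $q_{i+1}$ strictly between these two ratios.

Among selections of size $s+j$ from the first $i+1$ actions, the best one with exactly $l$ trials from the first $i$ actions has value $r_{i+1}-q_{i+1}^{\,s+j-l}G(l)$. The sequence $q_{i+1}^{-l}G(l)$ strictly decreases up to $l=s$ and strictly increases afterwards. Hence every optimal selection has $l=s$, and by the induction hypothesis it is $(a_1,\dots,a_i,j)$. This completes the induction. Finally, take $i=n$ and $j=a_n$. □

**Theorem 12** *There is an absolute constant $\kappa>0$ with the following property. Let $n,k\ge2$. If $k<n$, take the basic problem; if $k\ge n$, take suitable multiplicities depending only on $n$ and $k$. Then every zero-error randomized algorithm for $P(k)$, and in particular every correct algebraic computation tree, has expected cost at least $\kappa\,n\log k$ on some instance with distinct rewards.*

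*Proof* Let $D$ be the supremum of the algorithm's expected cost over instances with distinct rewards. It suffices to show that $D=\Omega(n\log k)$, with an absolute constant. If every correct tree has average cost at least $D_0$ under some fixed distribution on instances, then $D\ge D_0$, by exchanging the two averages. All multiplicities chosen below satisfy $|\mathcal T|>k$, so Proposition 9 gives $D\ge n/2$. Whenever Proposition 10 applies, we therefore have

$$(1+2\kappa_2)D\ \ge\ \kappa_1N\log(m-1).\tag{9}$$

If $k<256$, the bound $D\ge n/2$ is enough; here we take all multiplicities equal to $k$ when $k\ge n$. So assume that $k\ge256$.

Suppose that $k<n$. Take $m:=\lfloor k/2\rfloor$ anchors, and divide the remaining actions into classes of sizes $k-m\ge1$ and $n-k\ge1$. Let a larger class be the free actions and the other class the reference actions. Then $k=m+N$ or $k=m+L$. Moreover, $N\ge(n-m)/2\ge n/4$ and $m-1\ge\sqrt k$, so (9) gives the result.

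Suppose that $n\le k<n^2$, so that $n>16$. Take $m:=\lfloor n/2\rfloor$ anchors, one reference action of multiplicity $L:=k-m$, and $N:=n-m-1\ge n/4$ free actions. Since $m-1\ge\sqrt n\ge k^{1/4}$, the result again follows from (9).

Finally, suppose that $k\ge n^2$, and let all multiplicities equal $k$. Proposition 11 supplies

$$\binom{k-1}{n-1}\ \ge\ \Big(\frac kn\Big)^{n-1}\ \ge\ k^{n/4}$$

instances that must reach different leaves. In a tree with at most three children per node, any $K$ leaves have average depth at least $\log_3K$, by Kraft's inequality and convexity. The uniform distribution on these instances thus gives $D\ge\frac n4\log_3k$. □

By Theorems 8 and 12, for the basic problem with $2\le k<n$, solving the single budget $k$ has the same order of worst-case cost as solving all budgets up to $k$. In particular, deciding which one of $n$ actions to leave out already requires $\Omega(n\log n)$ operations. The proof of Proposition 10 relies on the rewards being given in arbitrary order. We leave open whether a single budget of the basic problem can be solved in $O(n)$ operations when the rewards are already sorted.
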